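# Fast Subspace Tracking with the Accuracy of the Direct EVD for Arbitrary Signals in White Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— The NIC algorithm of Miao and Hua has a batch form, which follows the direct eigenvalue decomposition (EVD) in simulations but stores the full covariance matrix, and a fast form, which rests on the projection approximation. We prove that accuracy and speed can be had together, with no statistical model for the signal. The data are $N$ arbitrary vectors of dimension $n$ observed in white Gaussian noise. A two-layer linear network, whose size is bounded by a log-determinant information criterion, reproduces the sample covariance matrix at all times with error $\sqrt{nN}+n$, up to logarithmic factors. This is the size of the noise fluctuation of that matrix itself. For signals of rank $r$, the memory and the cost per sample are $nr$ times logarithmic factors. Once the weakest component exceeds the off-line threshold by a polylogarithmic factor, the mean-square subspace error is at most $1+o(1)$ times that of the EVD, whatever the waveforms, the order of the samples, and the eigenvalue spread.**

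## I. Introduction

A subspace tracker is judged by how closely it follows the EVD of the sample covariance matrix and by how much less it costs [1]. Updating that matrix already takes order $n^2$ operations per sample, whereas a fast tracker should take about $nr$.

The novel information criterion (NIC) algorithm of Miao and Hua [2] shows the tension between these goals. Its batch form is almost indistinguishable from the EVD in their tracking experiments, but costs order $n^2r$. Its recursive form is fast because, like PAST [3], it compresses each sample with the weights available when that sample arrives. This is the projection approximation. The analysis in [2] covers stationary data and small steps, and leaves the robustness of the data-driven form open. The underlying question is whether compression on arrival must lose accuracy when sources fade, move, switch on and off, or differ greatly in power.

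Later theory falls into two groups. For independent, identically distributed data, variants of Oja's algorithm attain the off-line rate up to constants or logarithms, after a burn-in that grows with the largest eigenvalue [4]–[6]. Slow drift is allowed if a spectral gap is present at every instant [7].

For completely arbitrary streams, Frequent Directions [8] has an error bound governed by the total energy outside the principal subspace. Price and Xun [9] recover one principal component when its eigenvalue exceeds the next by a polylogarithmic factor. They also show that high accuracy at a constant eigenvalue ratio requires order $n^2$ bits.

Neither group covers the usual deterministic model of array processing, in which the signals are arbitrary, only the noise is random, and the relevant eigenvalue ratio may tend to one. In this paper, we answer the question for that model. We keep the two-layer network and the projection approximation of [2], but train the hidden layer by a new rule. There are two main results.

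- The network reproduces the whole sample covariance matrix to within logarithmic factors of its noise fluctuation (Theorem 5.1).
- It estimates the signal subspace with the mean-square error of the EVD, including the leading constant (Theorem 5.2).

To our knowledge, no algorithm with memory nearly linear in $n$ was known to have either property for arbitrary signals.

Section II gives the model, and Section III introduces the criterion. The algorithm is described in Section IV and analyzed in Section V. Section VI gives examples, and Section VII concludes.

## II. Preliminaries

### A. Notations

| Symbol | Meaning |
|---|---|
| $\lvert x\rvert$ | Euclidean norm |
| $\lVert A\rVert$, $\lVert A\rVert_F$ | Spectral and Frobenius norms |
| $\sin\Theta$ | Diagonal matrix of sines of the principal angles |
| $\mathbb E$, $\mathbf 1$ | Expectation and indicator |
| $C$, $c$ | Positive absolute constants, which may change between occurrences |

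The algorithm uses two further absolute constants. We first choose $C_0$ large, and then $C_1$ large in terms of $C_0$. The constants $C$ depend on neither. Arithmetic is exact.

### B. Signal Model and the EVD Benchmark

We observe
$$x_k=s_k+\xi_k\in\mathbb R^n,\qquad k=1,\dots,N.\tag{1}$$
The signal matrix $S=[s_1,\dots,s_N]$ is deterministic and arbitrary. Random signals independent of the noise are covered by conditioning. The eigenvalues of $SS^T$ are $\lambda_1\ge\lambda_2\ge\cdots$.

The $\xi_k$ are independent $\mathcal N(0,\sigma^2I)$ vectors, scaled so that $\sigma\le1$. The algorithm is given a number $\hat\sigma^2\in[0,1]$ such that
$$\omega:=|\hat\sigma^2-\sigma^2|\sqrt{N/n}\le1.\tag{2}$$
Corollary 5.1 shows how to obtain it from the data.

The direct method computes the EVD of
$$R_k=\alpha R_{k-1}+x_kx_k^T,\qquad R_0=0,\tag{3}$$
where $\alpha\in(0,1]$ is the forgetting factor. For $\alpha=1$ and $\sigma$ of order one, there are three benchmarks.

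1) Even without a signal, $\|R_N-\mathbb ER_N\|$ is of order $\sqrt{nN}+n$.

2) For signals of rank $r$ at most a small fraction of $n$ and $N$, the minimax value of $\mathbb E\|\sin\Theta\|^2$ over all off-line estimators is of order $\min\{1,n(N+\lambda_r)/\lambda_r^2\}$ [10]. Consistent estimation therefore requires $\lambda_r\gg\sqrt{nN}+n$.

3) The first-order value of $\mathbb E\|\sin\Theta\|_F^2$ for the EVD is
$$\mathcal E=(n-r)\sum_{i=1}^r\frac{\sigma^2\lambda_i+N\sigma^4}{\lambda_i^2}.\tag{4}$$
This standard expression is recovered at the end of Appendix B.

## III. An Information Criterion for Growing the Network

### A. The Criterion

Let the hidden-layer weight matrix $W$ have orthonormal columns, and put $P=I-WW^T$. We measure the signal not yet represented by
$$J(P)=\log\det\left(I+PSS^TP/n\right).\tag{5}$$
Call a nonzero vector $f$ *informative* for $P$ if, for some $a\in\mathbb R^N$ and $\nu\in\mathbb R^n$,
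$$f=P(Sa+\nu),\qquad |f|^2\ge3\left(n|a|^2+|\nu|^2\right).\tag{6}$$

*Theorem 3.1:* Appending the normalization of an informative vector to $W$ lowers $J$ by at least $\log3$. A network grown from the empty one in this way has at most $J(I)$ hidden neurons.

*Proof:* Put $F=[PS/\sqrt n,\ I]$ and $A=FF^T$, so that $J(P)=\log\det A$. The vector $f$ is the image under $F$ of $(\sqrt n\,a,\,P\nu)$. Since $F^TA^{-1}F$ is an orthogonal projector,
$$f^TA^{-1}f\le n|a|^2+|\nu|^2\le|f|^2/3.$$
Let $P'=P-ff^T/|f|^2$. In an orthonormal basis beginning with $f/|f|$, the matrix $I+P'SS^TP'/n$ is $A$ with its first row and column replaced by those of $I$. Cramer's rule gives
$$e^{J(P')-J(P)}=f^TA^{-1}f/|f|^2\le1/3.$$
The last claim follows from $J\ge0$ and $\log3>1$. □

### B. Remarks and Comparisons

1) For every $r$,
$$J(I)\le r\log(1+\lambda_1/n)+\sum_{i>r}\lambda_i/n.\tag{7}$$
Thus the signal need not have low rank, and its dynamic range enters only through a logarithm.

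2) Like the NIC, (5) is a log-determinant related to Gaussian mutual information. The algorithm never evaluates it. Related determinant arguments count the selected samples in on-line row sampling [11], [12]. Here a weak source is invisible in every single sample, so informative vectors must be assembled from many samples.

## IV. The Learning Algorithm

### A. Hidden Layer

Fix $\delta\in(0,1/2]$ and integers $p,L$ with
$$J(I)<p\le n,\qquad 3\log_2(nN/\delta)\le L\le n.\tag{8}$$
If the upper limits cannot be met, storing $R_k$ is already within the cost stated below. Put
$$\tau=C_1\left(\sqrt{nN}+nL^3\right),\qquad\mu=1/\tau,\qquad\rho=40L\tau.\tag{9}$$

New neurons are proposed by $p$ *probes*. A probe is a chain of least-mean-squares (LMS) filters $v_1,\dots,v_L$. Each filter tries to reproduce the output of its predecessor on the part of the data that the network misses. Noise alone is attenuated at every stage. A sufficiently energetic signal passes through the whole chain, whatever its waveform. When a filter moves farther than noise can explain, its displacement becomes a neuron.

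*Initializations:* $W$ is empty. Each probe draws an independent seed $v_0$ uniformly from the unit sphere. For $1\le j\le L$ and $0\le l\le L$, it stores a vector $f_{jl}=0$ and a scalar $q_{jl}=0$. We write $v_j=f_{jL}$.

To *adopt* a vector means to append its normalization to $W$, and then to multiply all vectors stored in the probes, including $v_0$, by the new $I-WW^T$.

*Update at step $k$:* Let $P_k=I-WW^T$ at the start of the step, and let $z_k=P_kx_k$.

1) In every live probe, compute $d_j=v_{j-1}-v_j$ and $y_j=z_k^Td_j$ for all $j$. Then, for all $j$ and $l$, set
$$f_{jl}\leftarrow f_{jl}+\mu(y_jz_k-\hat\sigma^2d_j),\tag{10}$$
$$q_{jl}\leftarrow q_{jl}+4^{-j}+y_j^2\,\mathbf 1\{|z_k|\le12\sqrt n\}.\tag{11}$$

2) If $|z_k|>6\sqrt n$, adopt $z_k$.

3) While some live probe violates one of the inequalities
$$|f_{jl}|^2\le C_0n\mu^2q_{jl},\tag{12}$$
take the first violation in a fixed order of the triples (probe, $j$, $l$), adopt that $f_{jl}$, and delete that probe.

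4) For each $l$ such that $2^l$ divides $k$, reset all $f_{jl}$ and $q_{jl}$ to zero.

Since $2^L>N$, the filters $v_j$ are never reset. All stored probe vectors are orthogonal to $W$, so its columns stay orthonormal.

### B. Output Layer

Let $\zeta_k=z_k\mathbf 1\{|z_k|\le6\sqrt n\}$ be the discarded part of the sample. The retained part $\hat x_k=x_k-\zeta_k$ lies in the span of $W$. Starting from zero, define
$$\hat R_k=\alpha\hat R_{k-1}+x_kx_k^T-\zeta_k\zeta_k^T+\hat\sigma^2P_k,\tag{13}$$
$$K_k=K_{k-1}+x_k\hat x_k^T-\hat\sigma^2(I-P_k).\tag{14}$$

These matrices are stored as $\hat R_k=\gamma I+GW^T+WG^T$ and $K_k=DW^T$. Let $\hat y=W^T\hat x_k$, and let $W^\circ$ be $W$ with the columns adopted at step $k$ replaced by zeros. After padding $G$ and $D$ with zero columns, the updates are
$$\begin{aligned}
\gamma&\leftarrow\alpha\gamma+\hat\sigma^2,\\
G&\leftarrow\alpha G+(x_k-\tfrac12\hat x_k)\hat y^T-\tfrac12\hat\sigma^2W^\circ,\\
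D&\leftarrow D+x_k\hat y^T-\hat\sigma^2W^\circ .
\end{aligned}$$
The matrix $D$ is the input–hidden correlation of the projection approximation [2, eq. (26)], with its noise bias removed.

To estimate an $r$-dimensional subspace, let $\hat U_0$ contain $r$ principal eigenvectors of $\hat R_N$, and output the column space of
$$K_N\hat U_0.\tag{15}$$

While $W$ has at most $p$ columns, the memory is $O(npL^2)$ numbers. Each sample and each adoption costs $O(npL^2)$ operations. The eigenvalues and principal eigenvectors of $\hat R_k$, and the estimate (15), can be read out on demand in $O(np^2)$ operations.

### C. Comparisons with Other Algorithms

1) Growing a basis from residuals is the approach of on-line PCA [13], [14]. Those methods examine a covariance matrix or a sketch of it, and their residual bounds include the full noise energy. We bound the missed *signal* far below that level.

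2) In model (1), the error bound of Frequent Directions with $m\ll n$ rows is of order $nN/m$ [8]. The rank-one result of [9] needs $\lambda_1$ to exceed $N+n$ by logarithmic factors. The linear-memory regret bound of [15], rescaled to samples of squared norm $n$, is at least of order $n\sqrt N$. Our scale is $\sqrt{nN}+n$.

3) Several ingredients have precedents. Certifying a direction by its growth, treating large samples separately, and dyadic chaining of Rademacher–Menshov type all appear in [9]. Lemma 5.1 extends to a noisy chain the energy inequality behind the $H^\infty$ optimality of LMS [16]. Replacing the discarded covariance by a multiple of a projector goes back to [17].

## V. Global Accuracy Analysis

A statement holds *typically* if it fails with probability at most $e^{-n}$. By (8), $e^{-n}\le(\delta/nN)^3$. We use fewer than twenty typical statements, so they hold together with probability at least $1-\delta/2$. The inequalities (A.1)–(A.3) are in Appendix A. Typically $\max_k|\xi_k|\le3\sqrt n$, and we work on this event.

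Call step $k$ *quiet* if $|P_ks_k|\le9\sqrt n$, and *loud* otherwise. This distinction is determined before $\xi_k$ is drawn. At a quiet step, $|z_k|\le12\sqrt n$. At a loud step, $|z_k|>6\sqrt n$, so $z_k$ is adopted. In particular, there are at most $n$ loud steps. Define
$$\bar P_k=P_k\mathbf 1\{k\text{ quiet}\},\qquad b_k=\bar P_ks_k,\qquad B=[b_1,\dots,b_N].$$
The main task is to bound $\|B\|$.

Consider a *virtual* probe with seed $w$, which is updated and projected but never tested. Its last filter at the start of step $k$ is a linear function $\Pi_kw$ of the seed. The first lemma says that the end of the chain responds to the missed signal almost as the seed does.

*Lemma 5.1:* Typically, for all unit vectors $w$,
$$\sum_{k=1}^N\left(b_k^T(w-\Pi_kw)\right)^2\le32L\tau.\tag{16}$$

*Proof:* Fix $w$. Put $e_j=v_0-v_j$ and $\Phi=\sum_{j=1}^L|e_j|^2$. Let $\Phi_k$ be the value after step $k$, so $\Phi_0=L$. Since $e_0=0$ and $d_j=e_j-e_{j-1}$, telescoping gives, at the start of step $k$,
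$$M_k:=\sum_j(e_jd_j^T+d_je_j^T)=e_Le_L^T+\sum_jd_jd_j^T.\tag{17}$$
Hence $M_k$ is positive semidefinite, $M_k=P_kM_kP_k$, and $\operatorname{tr}M_k\le4\Phi_{k-1}$.

Step $k$ replaces $e_j$ by $P_{k+1}[e_j-\mu(z_kz_k^T-\hat\sigma^2I)d_j]$. At a loud step, $P_{k+1}z_k=0$, so
$$\Phi_k\le\Phi_{k-1}+2\mu\operatorname{tr}M_k.$$
At a quiet step, $|(z_kz_k^T-\hat\sigma^2I)d_j|^2\le144n\,y_j^2+|d_j|^2$. With $\mu'=\mu(1-144n\mu)\ge\mu/2$, it follows that
$$\Phi_k\le\Phi_{k-1}-\mu'z_k^TM_kz_k+\mu(\hat\sigma^2+\mu)\operatorname{tr}M_k.$$

Put $X_k=\xi_k^TM_k\xi_k-\sigma^2\operatorname{tr}M_k+2b_k^TM_k\xi_k$ at quiet steps, and $X_k=0$ at loud steps. Both cases then read
$$\Phi_k\le\Phi_{k-1}-\mu'(b_k^TM_kb_k+X_k)+\epsilon_k\operatorname{tr}M_k,\tag{18}$$
where $\epsilon_k=\mu\sqrt{n/N}+145n\mu^2$ at quiet steps and $\epsilon_k=2\mu$ at loud steps. Thus $\sum_k\epsilon_k\le C/C_1$.

If $\Phi_{k-1}\le2L$, then $\|M_k\|_F\le8L$ and $|2M_kb_k|^2\le32L\,b_k^TM_kb_k$. Apply (A.1) to $-X_k\mathbf 1\{\Phi_{k-1}\le2L\}$ with $\theta=\min\{1,\sqrt{n/N}\}/(64L)$. Typically, for every $w$ in a $\frac12$-net of the sphere, and as long as $\Phi_0,\dots,\Phi_{k-1}\le2L$,
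$$-\sum_{t\le k}X_t\le CL(\sqrt{nN}+n)+\frac12\sum_{t\le k}b_t^TM_tb_t.$$
Summing (18) gives
$$\Phi_k+\frac\mu4\sum_{t\le k}b_t^TM_tb_t\le L+\frac{CL}{C_1}\le2L.$$
By induction, this holds for all $k$. By (17), $b_t^TM_tb_t\ge(b_t^T(w-\Pi_tw))^2$. So (16) holds on the net with $8L\tau$ on the right. Its left side is the squared norm of a linear function of $w$, and passing to the whole sphere costs a factor of four. □

The network depends on the seeds. Nevertheless, any surviving probe bounds the whole operator $\Pi_k$.

*Lemma 5.2:* With probability at least $1-\delta/2$, the following holds for all $k\le N$. If some probe is alive at the start of step $k$ and has $|v_L|\le2^{-L}$, then $\|\Pi_k\|\le(nN)^{-1/2}$.

*Proof:* Let $g_i$ be the seed of probe $i$. Let $\Pi_k^{(i)}$ be the operator obtained by running the algorithm on the same data without that probe. It is independent of $g_i$. While probe $i$ is alive, the two runs adopt the same vectors. Hence $\Pi_k=\Pi_k^{(i)}$, and the last filter of probe $i$ is $\Pi_k^{(i)}g_i$.

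A fixed coordinate of a uniform unit vector has modulus below $\epsilon$ with probability at most $\epsilon\sqrt n$. Take the coordinate along a leading right singular vector of $\Pi_k^{(i)}$. Then
$$|\Pi_k^{(i)}g_i|\ge2^{-L}\sqrt{nN}\,\|\Pi_k^{(i)}\|$$
for all $i$ and $k$, except with probability at most $2^{-L}(nN)^2\le\delta/2$. □

Call a step *regular* if, at its start, at least one probe is alive and every live probe has $|v_j|\le2^{-j}$ for all $j$. At a regular step, $|d_j|\le3\cdot2^{-j}$.

*Lemma 5.3:* Typically, the following hold whenever steps $1,\dots,k$ are regular.

1) Every vector adopted at step $k$ is informative for the current projector.

2) If also $\|\sum_{t\le k}b_tb_t^T\|\le\rho$, every probe surviving step $k$ has $|v_j|\le2^{-j}$ for all $j$.

*Proof of 1):* For an adopted $z_k$, take $a$ to be the $k$th coordinate vector and $\nu=\xi_k$. Then $n|a|^2+|\nu|^2\le10n$, while $|z_k|^2>36n$.

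Now let $f=f_{jl}$ violate (12), and put $q=q_{jl}$. Let $\mathcal I$ be the interval since the last reset and $P$ the current projector. Write $d_t,y_t$ for the values of $d_j,y_j$ at step $t$. We have $Pz_t=Px_t$, and this vanishes at loud steps. With primes denoting sums over the quiet steps of $\mathcal I$,
$$f=\mu P\Big[\sum\nolimits'y_ts_t+\sum\nolimits'(y_t\xi_t-\sigma^2d_t)+(\sigma^2-\hat\sigma^2)\sum\nolimits'd_t-\hat\sigma^2\sum_{t\in\mathcal I\text{ loud}}d_t\Big].\tag{19}$$
By (11), $q\ge\sum'y_t^2+|\mathcal I|4^{-j}$. Hence $\sum'(y_t^2+|d_t|^2)\le9q$. Also, $4^{-L}\le q\le325nN\le4^L$.

Apply (A.2) to $y_t=s_t^Td_t+d_t^T\xi_t$, replacing $d_t$ by zero at loud steps and after the probe is deleted. Do this for every probe, level and interval, and for every $\theta=2^i\sqrt n\,w$ with integer $|i|\le L$ and $w$ in a $\frac12$-net. There are $e^{O(n)}$ cases, so typically
$$\Big|\sum\nolimits'(y_t\xi_t-\sigma^2d_t)\Big|\le C\sqrt n\min_{|i|\le L}(2^iq+2^{-i})\le C\sqrt{nq}.$$

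Each of the last two terms in the bracket of (19) has norm at most $3\sqrt{nq}$. For the first, use (2). For the second, use that $\mathcal I$ has at most $\min\{n,|\mathcal I|\}\le\sqrt{n|\mathcal I|}$ loud steps.

Thus $f=P(Sa+\nu)$ with $n|a|^2+|\nu|^2\le Cn\mu^2q$. Since $|f|^2>C_0n\mu^2q$, condition (6) holds when $C_0\ge3C$.

*Proof of 2):* Put $\tilde b_t=z_t$ at loud steps with $|z_t|\le12\sqrt n$, and $\tilde b_t=b_t$ at all other steps. Adopted vectors are mutually orthogonal, so
$$\Big\|\sum_{t\le k}\tilde b_t\tilde b_t^T\Big\|\le\rho+144n\le2\rho.$$
Fix a surviving probe. Let $v_j(t)$ be its filter at the start of step $t$, let $q_j$ be $q_{jL}$ after step $k$, and put
$$Y_j=\sum_{t\le k}(\tilde b_t^Tv_j(t))^2.$$
Since $P_t\tilde b_t=\tilde b_t$, we have $Y_0\le2\rho$.

For a completed dyadic interval $\mathcal I$ of length $2^l$, let $f_j(\mathcal I)$ be the value of $f_{jl}$ just before its reset. The probe has passed every test. Therefore the sum of $|f_j(\mathcal I)|^2$ over the intervals of any one length is at most $C_0n\mu^2q_j$.

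The binary expansion of $t-1$ splits $\{1,\dots,t-1\}$ into at most $L$ dyadic intervals. For $j\ge1$, $v_j(t)$ is $P_t$ times the sum of the corresponding $f_j(\mathcal I)$. The Cauchy–Schwarz inequality gives
$$Y_j\le L\sum_{\mathcal I}\sum_{t\le k}(\tilde b_t^Tf_j(\mathcal I))^2\le2\rho L^2C_0n\mu^2q_j\le\frac{80C_0}{C_1}q_j\le\frac{q_j}{80}.\tag{20}$$

Apply (A.3) with $M_t$ the projector onto the current $d_j$. It shows that typically $\sum_{t\le k}(\xi_t^Td_j)^2\le C(N+n)4^{-j}$ for all levels of all such probes. Hence (11) gives
$$q_j\le4(Y_{j-1}+Y_j)+C(N+n)4^{-j}.$$
By (20), $q_j\le5Y_{j-1}+C(N+n)4^{-j}$. Here $5Y_0\le10\rho$, and $5Y_{j-1}\le q_{j-1}/16$ for $j\ge2$. Induction on $j$ gives $q_j\le C(\rho+N+n)4^{-j}$.

Finally, (12) with $l=L$ yields
$$|v_j|^2\le CC_0n\mu^2(\rho+N+n)4^{-j}\le\frac{CC_0}{C_1}4^{-j}\le4^{-j}.\qquad\square$$

We can now prove the first main result.

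***Theorem 5.1:*** *Let $S$ be any signal matrix, and assume (2) and (8). With probability at least $1-\delta$, the network never has more than $J(I)$ hidden neurons, $\|B\|^2\le\rho$, and*
$$\|R_k-\hat R_k\|\le4\rho=O\!\left(L\sqrt{nN}+nL^4\right)\tag{21}$$
*for all $k\le N$ and all $\alpha\in(0,1]$.*

*Proof:* Step 1 is regular. Suppose that steps $1,\dots,k$ are regular. Lemma 5.2 gives $\|\Pi_t\|\le(nN)^{-1/2}$ for $t\le k$. Since $|b_t|\le9\sqrt n$, Lemma 5.1 gives
$$\Big\|\sum_{t\le k}b_tb_t^T\Big\|\le\left(\sqrt{32L\tau}+9\right)^2\le\rho.$$
By Lemma 5.3 and Theorem 3.1, at most $J(I)<p$ vectors have been adopted, so some probe is still alive. By the second part of Lemma 5.3, step $k+1$ is regular. This proves the first two claims.

Put $h_t=\bar P_tx_t-\zeta_t$. It equals $z_t$ at quiet steps where $z_t$ is adopted, and is zero otherwise. The nonzero $h_t$ are mutually orthogonal, so $H=[h_1,\dots,h_N]$ satisfies $\|H\|\le12\sqrt n$. At least one of $h_t,\zeta_t$ is zero, and therefore
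$$\begin{aligned}
\zeta_t\zeta_t^T-\hat\sigma^2P_t={}&b_tb_t^T-h_th_t^T+(\sigma^2\bar P_t-\hat\sigma^2P_t)\\
&+\bar P_t(\xi_t\xi_t^T-\sigma^2I)\bar P_t+b_t\xi_t^T\bar P_t+\bar P_t\xi_tb_t^T.
\end{aligned}\tag{22}$$

The partial sums of the first line on the right have norm at most $\rho+144n+\sqrt{nN}+n$. For the second line, apply (A.3) to its quadratic form in a unit vector $w$. Here $M_t=\bar P_tww^T\bar P_t$, $c_t=2(b_t^Tw)\bar P_tw$, and $\mathcal V=N+4\rho$. Its partial sums typically have norm at most $C(\sqrt{n(N+\rho)}+n)$.

Thus all partial sums of (22) have norm at most $2\rho$. Since
$$R_k-\hat R_k=\sum_{t\le k}\alpha^{k-t}(\zeta_t\zeta_t^T-\hat\sigma^2P_t),$$
summation by parts gives (21). □

Consequently, every eigenvalue of $R_k$ is tracked to within $4\rho$. By the Davis–Kahan theorem, every principal subspace with eigenvalue gap $g$ is tracked with $\|\sin\Theta\|\le8\rho/g$. For signals of rank $r$, the output (15) removes the logarithmic factors from the error.

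***Theorem 5.2:*** *In Theorem 5.1, suppose also that $S$ has rank $r$, that $\alpha=1$ and $\sigma\ge1/2$, and that $\varepsilon:=\sqrt{\rho/\lambda_r}\le c$. Let $\Theta$ contain the angles between (15) and the column space of $S$. There is an event $\mathcal G$ of probability at least $1-\delta$ on which*
$$\|\sin\Theta\|^2\le C\,n(N+\lambda_r)/\lambda_r^2,\tag{23}$$
*and*
$$\mathbb E\left[\|\sin\Theta\|_F^2\,\mathbf 1_{\mathcal G}\right]\le\left(1+C(\varepsilon+\omega)\right)\mathcal E.\tag{24}$$

*Proof:* See Appendix B.

Dropping $\mathbf 1_{\mathcal G}$ adds at most $r\delta$, and the cost depends on $\delta$ only logarithmically. Neither $\varepsilon$ nor any constant depends on $\lambda_1/\lambda_r$.

The noise level can be learned along the way.

*Corollary 5.1:* Suppose only that $\sigma\le1$ is known. Let $N\ge n$, $J(I)<p$, $L\ge3\log_2(2nN/\delta)$, and $pL^4\le cn$. Restart the hidden layer on consecutive blocks of lengths $n,2n,4n,\dots$. Use $\hat\sigma^2=1$ in the first block, and afterwards use
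$$\hat\sigma^2=\min\Big\{1,\ \sum|\zeta_t|^2\Big/\sum\operatorname{tr}P_t\Big\},$$
with the sums taken over the preceding block. With probability at least $1-L\delta$, every block after the first has $\omega\le C(pL^4/n+n^{-1/2})$, and
$$\|R_k-\hat R_k\|=O\!\left(L\sqrt{nk}+nL^5\right)\quad\text{for all }k\le N.$$
The orders of memory and cost are unchanged.

*Proof:* The first block satisfies (2). Consider a block of length $N'\ge n$ that satisfies (2), condition on the earlier blocks, and let all symbols refer to this block.

The columns of $W$ and the eigenvectors of $SS^T$ with $\lambda_i\ge n$ span at most $3p$ dimensions. Outside their span, the component of $b_t$ is either zero or that of $s_t$. Hence
$$\|B\|_F^2\le3p\rho+\sum_{\lambda_i<n}\lambda_i\le3p\rho+2pn.$$
Take the trace of (22) with $\sigma$ in place of $\hat\sigma$, and use (A.3) with $M_t=\bar P_t$ and $c_t=2b_t$. Typically,
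$$\Big|\sum|\zeta_t|^2-\sigma^2\sum\operatorname{tr}P_t\Big|\le C\left(p\rho+n\sqrt{N'}\right).$$
Since $\sum\operatorname{tr}P_t\ge nN'/2$, the next block has the stated $\omega$, which is at most one for small $c$. There are at most $L$ blocks, and we add their bounds (21). A finished block keeps only its $O(np)$ network weights. □

## VI. Application Examples

### A. A Weak Source Beside a Strong Interferer

Let $r=2$, $\sigma=\hat\sigma=1$, and $\lambda_2=\vartheta N$ with $\vartheta\le1$. The interferer may be arbitrarily strong, and the weak source may be active at any set of times. Theorem 5.2 gives the accuracy of the EVD once
$$N\gg nL^2/\vartheta^2+nL^4/\vartheta.$$
The off-line minimax requirement is $N\gg n/\vartheta^2$. The interferer affects only the choice of $p$, for which any integer above $2\log(1+\lambda_1/n)$ suffices.

### B. Abrupt Changes and Moving Sources

In the test used in [1] and [2], the signal subspace jumps to an orthogonal one. Then $S$ has rank at most $2r$, and (21) holds at every instant, including during the transient. Moving sources are covered by (7). Complex array data in circular white noise are covered by stacking real and imaginary parts, because $xx^H=[I,\ iI]\,\tilde x\tilde x^T[I,\ iI]^H$ for the stacked vector $\tilde x$.

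## VII. Conclusions

In white Gaussian noise, compressing each sample on arrival need not lose accuracy. A network whose size is bounded by the information in the signal follows the direct EVD for every waveform and eigenvalue spread. Within logarithmic factors of the off-line threshold, it attains the first-order error of the EVD.

These results concern the learning rule of Section IV, not the original NIC or PAST recursions. The constants have not been optimized, and we report no simulations. Some assumption on the noise is necessary by [9]. Non-Gaussian white noise, finite precision, and the exact logarithmic factors remain to be studied.

## Appendix A: Some Facts on Gaussian Martingales

A quantity indexed by $t$ is *predictable* if it is determined by the seeds and $\xi_1,\dots,\xi_{t-1}$. The first inequality below is standard. The second is a self-normalized bound of the kind studied in [18].

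*Lemma A.1:* Each of the following holds with probability at least $1-e^{-\kappa}$.

1) Let $M_t,c_t$ be predictable, and put $X_t=\xi_t^TM_t\xi_t-\sigma^2\operatorname{tr}M_t+c_t^T\xi_t$. Let $\theta>0$ be a constant with $\theta\|M_t\|\le1/4$. Then, for all $k$,
$$\sum_{t\le k}X_t\le\frac\kappa\theta+\theta\sum_{t\le k}\left(2\|M_t\|_F^2+|c_t|^2\right).\tag{A.1}$$

2) Let $\beta_t,d_t$ be predictable, and put $y_t=\beta_t+d_t^T\xi_t$. For a fixed vector $\theta$ and a fixed interval $\mathcal I$,
$$\theta^T\sum_{t\in\mathcal I}(y_t\xi_t-\sigma^2d_t)\le\kappa+|\theta|^2\sum_{t\in\mathcal I}(y_t^2+|d_t|^2).\tag{A.2}$$

*Proof:* Since $\sigma\le1$, rescaling reduces both claims to $\sigma=1$.

For a standard normal $g$ and $|a|\le1/4$,
$$\mathbb Ee^{a(g^2-1)+bg}=\frac{e^{-a+b^2/(2-4a)}}{\sqrt{1-2a}}\le e^{2a^2+b^2}.$$
Diagonalizing the symmetric part of $M_t$ shows that
$$\exp\sum_{t\le k}\left[\theta X_t-\theta^2(2\|M_t\|_F^2+|c_t|^2)\right]$$
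is a supermartingale. The maximal inequality gives (A.1).

For (A.2), drop the index $t$, condition on the past, and put $a=\theta^Td$. Then
$$\mathbb Ee^{y\theta^T\xi-|\theta|^2y^2}=(2\pi)^{-n/2}\int e^{-\frac12\left(|\xi-y\theta|^2+|\theta|^2y^2\right)}d\xi.$$
The quadratic polynomial in parentheses is nonnegative. Its quadratic part has matrix $I-\theta d^T-d\theta^T+2|\theta|^2dd^T$, with determinant $(1-a)^2+|\theta|^2|d|^2$. The expectation is therefore at most
$$(1-2a+2a^2)^{-1/2}\le e^{a+a^2}\le e^{\theta^Td+|\theta|^2|d|^2}.$$
The first inequality here holds because $\log(1-2a+2a^2)+2a+2a^2$ vanishes at zero, and its derivative $4a(1-a+2a^2)/(1-2a+2a^2)$ has the sign of $a$. Iterating over $\mathcal I$ and applying Markov's inequality gives (A.2). □

With $\kappa=Cn$, these bounds typically hold for $e^{O(n)}$ choices at once.

Suppose that $\|M_t\|\le1$, and let $\mathcal V>0$ be a constant. Applying (A.1) to $\pm X_t$ with $\theta=\min\{1/4,\sqrt{n/\mathcal V}\}$ shows that typically
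$$\sum_{t\le k}(\|M_t\|_F^2+|c_t|^2)\le\mathcal V\quad\Longrightarrow\quad\Big|\sum_{t\le k}X_t\Big|\le C(\sqrt{n\mathcal V}+n).\tag{A.3}$$
If all $M_t=0$, the choice $\theta=\sqrt{n/\mathcal V}$ removes the term $n$.

We also use three standard facts.

- The unit sphere has an $\epsilon$-net of at most $(1+2/\epsilon)^n$ points. A bound on a bilinear or symmetric quadratic form over a $\frac14$-net bounds the spectral norm up to a factor of two [19].
- A standard Gaussian $n\times m$ matrix has norm above $\sqrt n+\sqrt m+t$ with probability at most $e^{-t^2/2}$. For a single vector, the term $\sqrt m$ can be omitted [19].
- If a symmetric matrix $A$ has gap $g$ after its $r$th eigenvalue, the principal $r$-dimensional subspaces of $A$ and any symmetric $A'$ satisfy $\|\sin\Theta\|\le2\|A-A'\|/g$ (Davis–Kahan [20]).

## Appendix B: Proof of Theorem 5.2

Write the thin singular value decomposition as $S=U\Lambda^{1/2}V^T$, and let $[U,U_\perp]$ be orthogonal. Put
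$$Q_t=I-\bar P_t,\qquad\Xi=[\xi_t]_{t\le N},\qquad\Xi'=[Q_t\xi_t]_{t\le N}.$$
Since $\hat x_t=s_t+Q_t\xi_t+h_t-b_t$, (14) becomes
$$K_N=S(S+\Xi'+H-B)^T+\Xi S^T+Z+\Delta,\tag{B.1}$$
where
$$Z=\sum_t(\xi_t\xi_t^T-\sigma^2I)Q_t,\qquad\Delta=\Xi(H-B)^T+\sum_t\left[\sigma^2Q_t-\hat\sigma^2(I-P_t)\right].$$
The columns of the first term in (B.1) lie in the signal subspace. This is why the missed signal causes no first-order bias.

**Noise bounds.** Applying (A.3) to bilinear forms, and using $\|B\|^2\le\rho$, we typically have
$$\|\Xi V\|+\|\Xi'V\|\le C\sqrt n,\qquad\|\Xi B^T\|\le C\sqrt{n\rho},$$
$$\|Z\|+\|\Xi\Xi^T-N\sigma^2I\|\le C(\sqrt{nN}+n).$$

There are at most $e^{nL}$ sets of at most $n$ columns of $\Xi$. Typically each of the corresponding submatrices has norm at most $4\sqrt{nL}$. Since $H$ has at most $n$ nonzero columns, $\|\Xi H^T\|\le48n\sqrt L$. The sum in $\Delta$ has norm at most $\omega\sqrt{nN}+n$. Therefore
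$$\|\Delta\|\le C\sqrt{n\rho}+\omega\sqrt{nN}.$$
Let $\mathcal G$ be the event that these bounds, and those used in Theorem 5.1, all hold. Note that $\sqrt{nN}+n\le\rho=\varepsilon^2\lambda_r$.

**The preliminary estimate.** Put $F=(U+\Xi V\Lambda^{-1/2})\Lambda^{1/2}$. Then $R_N=FF^T+\Xi(I-VV^T)\Xi^T$, so
$$\|\hat R_N-N\sigma^2I-FF^T\|\le C\rho.$$
Since $\|\Xi V\Lambda^{-1/2}\|\le C\varepsilon$, the column space of $F$ is within angle $C\varepsilon$ of that of $U$, and the $r$th eigenvalue of $FF^T$ is at least $\lambda_r/2$. By Davis–Kahan, $\hat U_0$ has the same column space as a matrix
$$\Psi=U+U_\perp X_0,\qquad\|X_0\|\le C\varepsilon.$$

**The final estimate.** Using $S^T\Psi=V\Lambda^{1/2}$ in (B.1) gives
$$U^TK_N\Psi=\Lambda^{1/2}(I+\Gamma)\Lambda^{1/2},\qquad\Gamma=\Gamma_1\Lambda^{-1/2}+\Gamma_2,$$
where
$$\Gamma_1=V^T(\Xi'+H-B)^T\Psi+\Lambda^{-1/2}U^T(Z+\Delta)\Psi,\qquad\Gamma_2=\Lambda^{-1/2}U^T\Xi V.$$
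We have $\|\Gamma_1\|\le C\sqrt\rho$ and $\|\Gamma_2\|\le C\sqrt{n/\lambda_r}$. Hence $\|\Gamma\|\le C\varepsilon\le1/2$.

Similarly, $U_\perp^TK_N\Psi=T\Lambda+\Delta'$, where
$$T=U_\perp^T(\Xi S^T+Z)U\Lambda^{-1},\qquad\Delta'=U_\perp^T(ZU_\perp X_0+\Delta\Psi).$$
With $\chi=\sqrt{n(N+\lambda_r)}$, the noise bounds give
$$\|\Delta'\|\le C(\varepsilon+\omega)\chi,\qquad\|(T\Lambda+\Delta')\Lambda^{-1/2}\|\le C\chi/\sqrt{\lambda_r}.\tag{B.2}$$

Thus (15) is spanned by $U+U_\perp X$, where
$$X=(T\Lambda+\Delta')\Lambda^{-1/2}(I+\Gamma)^{-1}\Lambda^{-1/2}.$$
The singular values of $X$ are the tangents of the principal angles. By (B.2), $\|X\|\le C\chi/\lambda_r$, which proves (23).

Next,
$$X-T=\Delta'\Lambda^{-1}-(T\Lambda+\Delta')\Lambda^{-1/2}(I+\Gamma)^{-1}\left(\Gamma_1\Lambda^{-1}+\Gamma_2\Lambda^{-1/2}\right).$$
It follows that
$$\|X-T\|_F\le C(\varepsilon+\omega)\chi\|\Lambda^{-1}\|_F+C\frac{\chi}{\lambda_r}\sqrt n\,\|\Lambda^{-1/2}\|_F.$$
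We have $n>J(I)\ge r\log(1+\lambda_r/n)\ge2r$ and $\sigma\ge1/2$. So both $\chi\|\Lambda^{-1}\|_F$ and $\sqrt n\|\Lambda^{-1/2}\|_F$ are at most $C\sqrt{\mathcal E}$. Also $\chi/\lambda_r\le2\varepsilon$. Therefore, on $\mathcal G$,
$$\|X-T\|_F\le C(\varepsilon+\omega)\sqrt{\mathcal E}.\tag{B.3}$$

**The leading term.** Let $u_i$ be the $i$th column of $U$, and put $w_t=Q_tu_i$. This vector is predictable. The $i$th column of $T\Lambda$ is the martingale sum
$$\sum_tU_\perp^T\left[(s_t^Tu_i)\xi_t+(\xi_t\xi_t^T-\sigma^2I)w_t\right].$$
The conditional mean square of its $t$th term is
$$\sigma^2(n-r)(s_t^Tu_i)^2+\sigma^4\left[(n-r)|w_t|^2+|U_\perp^Tw_t|^2\right].\tag{B.4}$$
Since $Q_t$ is an orthogonal projector, $a:=|w_t|^2=u_i^Tw_t$ lies in $[0,1]$, and $|U_\perp^Tw_t|^2\le a-a^2$. The bracket in (B.4) is thus at most
$$(n-r)a+a(1-a)\le n-r.$$
Summing over $t$ and $i$ gives $\mathbb E\|T\|_F^2\le\mathcal E$. Together with (B.3) and the triangle inequality in $L^2$, this proves (24). □

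Finally, the direct EVD corresponds to setting $P_t=0$ and $\hat\sigma=\sigma$ in this calculation. Then $\hat R_N=R_N$ and $K_N=R_N-N\sigma^2I$, and the bracket in (B.4) equals $n-r$. The leading error term of the EVD therefore has mean square exactly $\mathcal E$, as stated in (4).
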